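\documentclass{article}
\usepackage{amssymb}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{tikz}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\da}{\mathrm{DA}}
\newcommand{\edge}[1]{\xrightarrow{#1}}
\newcommand{\Z}{\mathbf Z}
\newcommand{\st}{\mathsf s}
\newcommand{\fin}{\mathsf f}
\begin{document}
\title{Undecidability of finite and unrestricted satisfiability in
the algebra of binary relations with composition and difference}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study expressions formed from binary relation names by composition
and set difference, possibly together with union or intersection. We
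show that satisfiability is undecidable, over finite as well as over
arbitrary relations, for expressions with a single relation name that
use composition, union, and just two occurrences of difference. The
same holds with composition and difference alone, when differences
may be nested to depth three, and with composition, intersection and
difference at depth two. None of these bounds can be lowered. In
particular, with composition and difference alone, depth two is
decidable in polynomial time. These results strengthen a theorem of
Tan, Van den Bussche and Zhang and answer both of their open
questions.
\end{abstract}

\section{Introduction}

Tarski's calculus of binary relations \cite{tarski} builds new
relations from given ones and the identity by means of the Boolean
operators, composition, and inverse. It has the expressive power of
first-order logic with three variables \cite{tg}, and its fragments
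are a common abstraction of navigational query languages for graph
databases \cite{fragments}. A basic question about an expression is
whether it is \emph{satisfiable}, that is, whether it has a nonempty
value in some structure. For the full calculus this question is
undecidable, and union, complement and composition suffice to make it
so \cite{agn}.

Query languages usually offer set difference instead of complement.
Tan, Van den Bussche and Zhang \cite{tvz} therefore introduced the
Downward Algebra (DA), whose operators are union, intersection,
composition, and difference. They proved that satisfiability by a
\emph{finite} structure is undecidable for DA expressions that have
one relation name and difference degree at most two. (The degree is
the nesting depth of difference.) Their proof depends on finiteness
through a pigeonhole argument. It uses intersection both in that
argument and in the coding of many relation names by one.
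Accordingly, they left two questions open. Is unrestricted
satisfiability decidable for DA? And is satisfiability decidable at
degree two when intersection is omitted?

We show that both answers are negative, even when the two changes are
made together. Finite and unrestricted satisfiability are undecidable
for expressions of the form
\begin{equation} \label{eqform}
a^n - \bigl( P(L-R)Q \cup M \bigr),
\end{equation}
where juxtaposition denotes composition, and $P$, $L$, $R$, $Q$ and
$M$ are finite unions of powers of the one relation name $a$. Such an
expression has no intersection, and contains only two differences in
total. Equivalently, it is undecidable whether the query $a^n$ is
contained in a given query with one occurrence of difference.

We then show that union can be removed as well, at the price of one
more level of nesting, and that this price must be paid. The outcome
is the following classification. It is valid for finite and for
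unrestricted satisfiability, and for one relation name as well as for
many.
\begin{center}
\begin{tabular}{l|ccc}
operators & degree $\leq 1$ & degree $2$ & degree $\geq 3$ \\ \hline
$\cdot,\ -$ & in P & in P & undecidable \\
$\cdot,\ -,\ \cup$ & in NP & undecidable & undecidable \\
$\cdot,\ -,\ \cap$ & in NP & undecidable & undecidable \\
$\cdot,\ -,\ \cup,\ \cap$ & in NP & undecidable & undecidable
\end{tabular}
\end{center}
The theorem of \cite{tvz} gives the undecidable entries of the last
row for finite satisfiability. The NP bound is not new either; for
finite satisfiability it is announced in the conclusion of
\cite{tvz}. In every undecidable case we prove that no algorithm can
even separate the finitely satisfiable expressions from the
unsatisfiable ones.

The closest later results concern the full complement. Nakamura
\cite{nak19} proved that validity and finite validity of equations
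are undecidable for union, complement and composition with one
relation name. He also showed that one name suffices for
undecidability at the second level of the dot-dagger alternation
hierarchy \cite[Proposition~23]{nak23}. Knudstorp \cite{knudstorp}
used tilings to prove undecidability for many varieties of Boolean
algebras with an associative operator. In all these settings,
complement and intersection are expressible without restriction.

Our proofs borrow several ideas. Inclusions between words, read as
constraints on a graph, are known to make query containment
undecidable \cite{gt}, and it is standard to enforce a grid by an
inclusion $hv \subseteq vh$. From \cite{tvz} we take the way of
imposing such inclusions within DA, on elements that are kept close
to a fixed source and a fixed target. Replacing a union by one long
pattern that can be matched in several shifted positions is an idea
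of Miklau and Suciu \cite{ms} for tree patterns. The main new
difficulty is that a word over one relation name records only the
length of a walk. Without intersection, our coding therefore loses
the order of the letters, and the reduction has to be designed so
that the order can be recovered.

Section~\ref{secdefin} fixes the terminology.
Section~\ref{secdomino} gives a reduction from the domino problem
that uses many relation names, and Section~\ref{secone} brings it
into the form~(\ref{eqform}). Section~\ref{secunion} removes union.
Section~\ref{secdec} treats the decidable cases, and
Section~\ref{seconcl} lists what remains open.

\section{Satisfiability in fragments of DA} \label{secdefin}

A \emph{vocabulary} $\Gamma$ is a finite set of relation names, also
called letters. The DA expressions over $\Gamma$ are generated by
$$ e ::= a \mid e \cup e \mid e \cap e \mid e - e \mid e \cdot e
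\qquad (a \in \Gamma), $$
and we usually drop the dot. A \emph{structure} $I$ gives a binary
relation $a^I$ for each $a \in \Gamma$. These relations may be
infinite; if none is, $I$ is \emph{finite}. The relation $e(I)$ is
obtained by reading $a$ as $a^I$, the dot as relational composition,
and the other operators as set operations. We call $e$
\emph{(finitely) satisfiable} if $e(I) \neq \emptyset$ for some
(finite) structure $I$.

As in \cite{tvz}, the \emph{difference degree} is given by
$\deg a = 0$, by $\deg(e_1-e_2) = \max(\deg e_1,\deg e_2)+1$, and by
taking the maximum for the other three operators. For
$O \subseteq \{\cup,\cap\}$, let $\da_d(O)$ be the class of
expressions of degree at most $d$ that use only composition,
difference, and the operators in $O$. Its restriction to one relation
name is $\da^1_d(O)$.

We call a class of expressions \emph{inseparable} if no decidable set
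contains all its finitely satisfiable members and none of its
unsatisfiable members. For such a class, both finite and unrestricted
satisfiability are undecidable.

We regard a structure as a directed graph with labeled edges. A
\emph{word} is a nonempty composition of letters. Thus
$(x,y) \in w(I)$ if and only if some walk from $x$ to $y$ has label
$w$. A finite nonempty set of words, used as an expression, stands
for the union of its members. A \emph{fresh path} added to a
structure is a path whose inner elements are new. Two words are
\emph{anagrams} if every letter occurs equally often in both.

A \emph{chain} is a composition $t$ of factors, where the $i$th
factor is either a word $u_i$ or a difference $u_i - U_i$ of a word
$u_i$ and a union of words $U_i$. The \emph{spine} of $t$ is the word
$\bar t = u_1u_2\cdots$. A walk with label $\bar t$ splits into
\emph{pieces} with labels $u_1,u_2,\dots$ We say that the walk
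\emph{witnesses} $t$ in $I$ if, for each factor $u_i-U_i$, the pair
of ends of the $i$th piece is not in $U_i(I)$. Clearly
$(x,y) \in t(I)$ if and only if some walk from $x$ to $y$ witnesses
$t$. A chain is \emph{plain} if each $U_i$ is a single word. The
plain chains are exactly the expressions in $\da_1(\emptyset)$.

\begin{example} \label{exmeet}
For a plain chain $t$ and a letter $b$, put
$$ t \sqcap b = t - (\bar t - b). $$
Since $t(I) \subseteq \bar t(I)$, this expression is equivalent to
$t \cap b$. It has degree two, whereas the usual translation
$t-(t-b)$ can have degree three.
\qed
\end{example}

\begin{example} \label{exanagram}
The expression $bc-cb$ is satisfiable, but it becomes unsatisfiable
whenever $b$ and $c$ are replaced by powers of one letter $a$. So
such a replacement does not in general reduce many relation names to
one. The coding of \cite{tvz} uses expressions such as
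$a(a \cap a^2)a$ instead.
\qed
\end{example}

\section{Reduction from the domino problem} \label{secdomino}

A \emph{domino system} is a triple $D=(T,H,V)$, where $T$ is a finite
nonempty set of tiles and $H,V \subseteq T \times T$. A \emph{tiling}
is a map $\theta : \Z^2 \to T$ with
$(\theta(i,j),\theta(i+1,j)) \in H$ and
$(\theta(i,j),\theta(i,j+1)) \in V$ for all $i$ and $j$. It is
\emph{periodic} if, for some $m \geq 1$, we have
$\theta(i+m,j)=\theta(i,j+m)=\theta(i,j)$ for all $i$ and $j$. By
K\"onig's lemma, $D$ has a tiling as soon as it tiles a quadrant. We
use the following theorem of Berger, Gurevich and Koryakov; see also
\cite[Theorem~3.1.7]{bgg}.

\begin{theorem}[\cite{berger,gk}] \label{thmgk}
No decidable set of domino systems contains all systems that have a
periodic tiling and none of the systems that have no tiling.
\end{theorem}

Given $D$, we define a finite directed multigraph $\Delta$, whose
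vertices we call \emph{sorts}. There are four special sorts $\st$,
$\st'$, $\fin'$ and $\fin$, and there are the \emph{tile sorts}
$T \times \Z_8$. The arcs of $\Delta$ are:
\begin{itemize}
\item
$\sigma : \st \to \st'$, \ $\kappa : \st' \to \fin'$, \ and
$\tau : \fin' \to \fin$;
\item
$\alpha_A : \st' \to A$ and $\omega_A : A \to \fin'$, for each tile
sort $A$;
\item
for tile sorts $A=(\delta,i)$ and $B=(\delta',i+1)$, an arc
$h_{A,B} : A \to B$ if $(\delta,\delta') \in H$, and an arc
$v_{A,B} : A \to B$ if $(\delta,\delta') \in V$.
\end{itemize}
Our vocabulary $\Gamma_D$ is the set of these arcs. A word is a
\emph{route} if its letters form a walk in $\Delta$. The \emph{shape}
of a route is obtained by erasing all subscripts. We consider six
\emph{rules} on shapes:
\begin{align*}
\kappa &\Rightarrow \alpha\omega &
\alpha &\Rightarrow \alpha h &
\omega &\Rightarrow v\omega \\
hv &\Rightarrow vh &
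\alpha hv &\Rightarrow \alpha h &
hv\omega &\Rightarrow v\omega
\end{align*}
Now define
$$ e_D = \sigma\kappa\tau - \bigl( P(L-R)Q \cup M \bigr), $$
using the following finite nonempty sets of words:
\begin{itemize}
\item
$L$ consists of the routes whose shape is the left side of a rule;
\item
$R$ consists of the routes whose shape is the right side of a rule;
\item
$P$ consists of the routes of length at most four that start in $\st$;
\item
$Q$ consists of the routes of length at most four that end in $\fin$;
\item
$M$ consists of the words $prq$, with $p \in P$, $r \in R$ and
$q \in Q$, that are not routes.
\end{itemize}
The one inner difference asks only that a left side be accompanied by
the right side of \emph{some} rule. The set $M$ serves to exclude the
wrong ones.

A structure is \emph{typed} by $\Delta$ if its elements are given
sorts so that, for each arc $c : A \to B$, every $c$-edge leads from
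an element of sort $A$ to one of sort $B$. A \emph{standard model} is
a triple $(I,x,y)$ where $I$ is typed by $\Delta$, the elements $x$
and $y$ have sorts $\st$ and $\fin$, the pair $(x,y)$ is in
$\sigma\kappa\tau(I)$, and $L(I) \subseteq R(I)$. In a typed structure
the label of every walk is a route, so $M(I)$ is empty. Hence
$(x,y) \in e_D(I)$ in every standard model.

\begin{proposition} \label{propdomino}
If $D$ has a periodic tiling, then there is a finite standard model.
If $e_D$ is satisfiable, then $D$ has a tiling.
\end{proposition}
\begin{proof}
Let $\theta$ be a tiling with period $m$, where we may assume that
$8$ divides $m$. Take four elements
$x \edge\sigma x' \edge\kappa y' \edge\tau y$, of sorts $\st$,
$\st'$, $\fin'$ and $\fin$, together with the points of the torus
$\Z_m^2$. The point $(i,j)$ gets the sort
$(\theta(i,j),(i+j) \bmod 8)$. For each point we put in the edges
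$$ x' \edge\alpha (i,j), \quad (i,j) \edge\omega y', \quad
(i,j) \edge h (i+1,j), \quad (i,j) \edge v (i,j+1), $$
with subscripts given by the sorts of their ends. The required
letters exist because $\theta$ is a tiling. There is a walk of shape
$\alpha\omega$ from $x'$ to $y'$. Every point is reached from $x'$ by
a walk of shape $\alpha h$, and reaches $y'$ by one of shape
$v\omega$. Horizontal and vertical steps commute. Thus
$L(I) \subseteq R(I)$ holds in this structure $I$, which proves the
first statement.

For the second, let $(x,y) \in e_D(I)$, where $I$ need be neither
finite nor typed. We work in the product of $I$ and $\Delta$. Its
nodes are the pairs $(z,A)$ of an element and a sort. It has a
$c$-edge from $(z,A)$ to $(z',A')$ if $(z,z') \in c^I$ and
$c : A \to A'$. For nodes $Z$ and $Z'$ and a shape $\lambda$, write
$Z \edge\lambda Z'$ if a walk whose label has shape $\lambda$ leads
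from $Z$ to $Z'$. As $(x,y) \in \sigma\kappa\tau(I)$, there are nodes
$$ X=(x,\st) \edge\sigma X' \edge\kappa Y' \edge\tau Y=(y,\fin). $$

\emph{Claim.} Suppose that there are nonempty walks of length at most
four from $X$ to $Z$ and from $Z'$ to $Y$. If
$\lambda \Rightarrow \rho$ is a rule and $Z \edge\lambda Z'$, then
$Z \edge\rho Z'$.

Indeed, let $Z=(z,A)$ and $Z'=(z',A')$, and let $p \in P$, $l \in L$
and $q \in Q$ label the given walks from $X$ to $Z$, from $Z$ to
$Z'$, and from $Z'$ to $Y$. Since $(x,y) \notin P(L-R)Q(I)$, we have
$(z,z') \in r(I)$ for some $r \in R$. Then $(x,y) \in prq(I)$, so
$prq \notin M$. Hence $r$ is a route from $A$ to $A'$, and it labels
a walk from $Z$ to $Z'$ in the product. The two sides of a rule agree
on whether they start in $\st'$ and on whether they end in $\fin'$.
These two facts distinguish the four right sides $\alpha\omega$,
$\alpha h$, $v\omega$ and $vh$. So $r$ has shape $\rho$, and the
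claim follows.

Call a node $Z$ \emph{anchored} if
$X' \edge{\alpha h} Z \edge{v\omega} Y'$. Applying the claim to the
pairs $(X',Z)$ and $(Z,Y')$ gives:
\begin{itemize}
\item[$(*)$]
If $X' \edge\alpha Z$ or $X' \edge{\alpha hv} Z$, and moreover
$Z \edge\omega Y'$ or $Z \edge{hv\omega} Y'$, then $Z$ is anchored.
\end{itemize}
By induction on $j-i$ we now choose anchored nodes $Z_{i,j}$, for
$i \leq 0 \leq j$, with
$Z_{i-1,j} \edge h Z_{i,j} \edge v Z_{i,j+1}$.
\begin{enumerate}
\item
The claim, applied to $X' \edge\kappa Y'$, gives a node $Z_{0,0}$
with $X' \edge\alpha Z_{0,0} \edge\omega Y'$.
\item
As $Z_{i,0}$ is anchored, there is a node $Z_{i-1,0}$ with
$X' \edge\alpha Z_{i-1,0} \edge h Z_{i,0}$.
\item
As $Z_{0,j}$ is anchored, there is a node $Z_{0,j+1}$ with
$Z_{0,j} \edge v Z_{0,j+1} \edge\omega Y'$.
\item
We have $Z_{i-1,j} \edge{hv} Z_{i,j+1}$, and both ends are anchored.
So the claim gives a node $Z_{i-1,j+1}$ with
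$Z_{i-1,j} \edge v Z_{i-1,j+1} \edge h Z_{i,j+1}$.
\end{enumerate}
In each case the chosen node is anchored by $(*)$. Every $Z_{i,j}$
has a tile sort. By the definition of the arcs $h_{A,B}$ and
$v_{A,B}$, the tiles in these sorts form a tiling of a quadrant.
\end{proof}

\section{Reduction to powers of one relation name} \label{secone}

We can now prove our first main result.

\begin{theorem} \label{thmtwo}
The class of expressions $a^n - (P(L-R)Q \cup M)$, where $n \geq 1$
and $P$, $L$, $R$, $Q$, $M$ are finite unions of positive powers of a
single relation name $a$, is inseparable. In particular,
$\da^1_2(\{\cup\})$ is inseparable.
\end{theorem}

We will replace each letter of $e_D$ by a power of $a$. We first show
that anagrams, as in Example~\ref{exanagram}, are the only obstacle
to doing so. We then show that this obstacle does not arise in
standard models.

Consider any vocabulary $\{c_1,\dots,c_k\}$ and a bound $N \geq 1$.
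Put
$$ \ell(c_i) = (N+1)^k + (N+1)^{i-1}, $$
and extend $\ell$ additively to words. For an expression $e$, let
$\hat e$ result from substituting $a^{\ell(c)}$ for each letter $c$.
This changes neither the degree nor the number of unions,
intersections and differences. For a structure $I$, let $\hat I$
result from replacing each $c$-edge by a fresh path of $\ell(c)$ many
$a$-edges. If $I$ is finite, so is $\hat I$. We call $(I,x,y)$
\emph{rigid} for a word $w$ if every walk from $x$ to $y$ whose label
is an anagram of $w$ has label $w$.

\begin{lemma} \label{lemcode}
\begin{enumerate}
\item
If $\hat e$ is satisfiable, then so is $e$.
\item
If $|w| \leq N$ and $\ell(w')=\ell(w)$, then $w'$ is an anagram of $w$.
\item
Let $t$ be a chain with $|\bar t| \leq N$, and let $(I,x,y)$ be rigid
for $\bar t$. If $(x,y) \notin t(I)$, then
$(x,y) \notin \hat t(\hat I)$.
\end{enumerate}
\end{lemma}
\begin{proof}
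(1) Given $J$ over $\{a\}$, define $I$ by $c^I = a^{\ell(c)}(J)$.
Then $e(I)=\hat e(J)$.

(2) If $c_i$ occurs $n_i$ times in $w$, then
$\ell(w) = |w|(N+1)^k + \sum_i n_i(N+1)^{i-1}$, and the last sum is
less than $(N+1)^k$. Hence $|w'| \leq |w| \leq N$. For both words,
the numbers of occurrences of the letters are therefore the $k$
lowest digits of $\ell(w)$ in base $N+1$.

(3) Suppose that a walk from $x$ to $y$ witnesses $\hat t$ in
$\hat I$. A walk in $\hat I$ between elements of $I$ is the
subdivision of a walk in $I$. In the present case, the label $w'$ of
that walk satisfies $\ell(w')=\ell(\bar t)$. By (2) and rigidity,
$w'=\bar t$. Consequently the pieces of the walk in $\hat I$ are the
subdivisions of the pieces of the walk in $I$, and have the same
ends. The walk in $I$ does not witness $t$. So for some factor $u-U$
of $t$, the pair of ends of its piece is in $U(I)$. But then it is in
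$\hat U(\hat I)$, a contradiction.
\end{proof}

Call a route \emph{simple} if it visits no sort twice. The second
part of the next lemma is the reason for the counter modulo $8$.

\begin{lemma} \label{lemsimple}
\begin{enumerate}
\item
In any directed multigraph, let $w$ be a simple route from $\st$ to
$\fin$. Let $p$, $u$ and $q$ be routes, where $p$ starts in $\st$ and
$q$ ends in $\fin$. If $puq$ is an anagram of $w$, then $puq=w$.
\item
In $\Delta$, every route from $\st$ to $\fin$ of length at most $11$
is simple.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) At most one arc of $w$ leaves any given sort. So a route that
uses only arcs of $w$ is a contiguous subword of $w$. Thus $p$ is a
prefix and $q$ is a suffix of $w$. The letters of $puq$ are distinct,
so this prefix and suffix do not overlap, and $u$ consists of the
letters between them. Being a contiguous subword, $u$ lists these in
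the same order as $w$.

(2) Such a route is $\sigma\kappa\tau$, or has the form
$\sigma\alpha_A \cdots \omega_B\tau$ with at most seven letters of
shape $h$ or $v$ in the middle. In the latter case it visits at most
eight tile sorts, whose second components are consecutive in $\Z_8$
and hence distinct.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thmtwo}]
Take $N=11$. The expression $\hat e_D$ has the required form and is
computable from $D$. If $D$ has no tiling, then $\hat e_D$ is
unsatisfiable, by Proposition~\ref{propdomino} and
Lemma~\ref{lemcode}(1).

If $D$ has a periodic tiling, let $(I,x,y)$ be a finite standard
model. By distributivity, the right operand of $e_D$ is equivalent to
the union of the chains $p(l-R)q$, for $p \in P$, $l \in L$ and
$q \in Q$, and of the words in $M$. Let $t$ be one of these chains or
words. Its spine has the form $puq$ with $p \in P$, $u \in L \cup R$
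and $q \in Q$, so its length is at most $4+3+4=11$. The label of any
walk from $x$ to $y$ is a route from $\st$ to $\fin$. By
Lemma~\ref{lemsimple}, $(I,x,y)$ is therefore rigid for $\bar t$.
Since $(x,y) \notin t(I)$, Lemma~\ref{lemcode}(3) gives
$(x,y) \notin \hat t(\hat I)$. On the other hand,
$(x,y) \in a^{\ell(\sigma\kappa\tau)}(\hat I)$. Hence
$(x,y) \in \hat e_D(\hat I)$, and $\hat e_D$ is finitely satisfiable.
Now apply Theorem~\ref{thmgk}.
\end{proof}

Intersection can take the place of union.

\begin{corollary} \label{corcap}
The class $\da^1_2(\{\cap\})$ is inseparable.
\end{corollary}
\begin{proof}
The expression $a^n - (P(L-R)Q \cup M)$ is equivalent to
$$ \bigcap_{p \in P,\ l \in L,\ q \in Q}
\Bigl( a^n - p \bigl( {\textstyle\bigcap_{r \in R}} (l-r) \bigr) q \Bigr)
\ \cap \ \bigcap_{w \in M} (a^n - w), $$
which has degree two and contains no union.
\end{proof}

\section{Reduction to composition and difference} \label{secunion}

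Our second main result does without both union and intersection.

\begin{theorem} \label{thmthree}
The class $\da^1_3(\emptyset)$ is inseparable.
\end{theorem}

We return to the expression $e_D$ and remove its unions in two
stages. The union $R$ expresses a choice. The first stage expresses
this choice by a composition of differences, which fails along a walk
as soon as one of its factors does. What remains is one outer union,
and the second stage turns it into a composition.

\begin{proposition} \label{propplain}
From $D$ one can compute plain chains $t_1,\dots,t_n$, with
$n \geq 2$, such that the following hold for
$e'_D = \sigma\kappa\tau - (t_1 \cup \dots \cup t_n)$.
\begin{enumerate}
\item
In each factor $u-u'$ of a chain $t_i$, the words $u$ and $u'$ have
no letter in common.
\item
If $e'_D$ is satisfiable, then $D$ has a tiling.
\item
If $D$ has a periodic tiling, then there are a finite structure $I$
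and a pair $(x,y) \in e'_D(I)$ such that $(I,x,y)$ is rigid for every
$\bar t_i$.
\end{enumerate}
\end{proposition}
\begin{proof}
Let $R=\{r_1,\dots,r_m\}$. For $l \in L$ and $1 \leq j \leq m$, take
new letters $\beta_{l,j}$ and $\gamma_{l,j}$. Let $w_l$ be the word
$\beta_{l,1}\cdots\beta_{l,m}$, and let $w_{l,j}$ be $w_l$ with
$\beta_{l,j}$ replaced by $\gamma_{l,j}$. Our list of chains consists
of the words in $M$ and, for all $p \in P$, $l \in L$, $q \in Q$ and
$1 \leq j \leq m$, the chains
\begin{gather}
p\,(l-w_l)\,q, \label{cha} \\
p\,(\beta_{l,1}-\gamma_{l,1})\cdots(\beta_{l,m}-\gamma_{l,m})\,q,
\label{chb} \\
p\,(w_{l,j}-r_j)\,q. \label{chc}
\end{gather}
Property~1 is evident.

For property~2, we show that $(x,y) \in e'_D(I)$ implies
$(x,y) \in e_D(I)$; then Proposition~\ref{propdomino} applies. Let
$(x,z) \in p(I)$, $(z,z') \in l(I)$ and $(z',y) \in q(I)$. We only
need to see that $(z,z') \in R(I)$. As $(x,y)$ is not in
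(\ref{cha}), there is a walk from $z$ to $z'$ with label $w_l$. As
$(x,y)$ is not in (\ref{chb}), for some $j$ the $j$th edge of this
walk has a parallel $\gamma_{l,j}$-edge. So $(z,z') \in w_{l,j}(I)$.
As $(x,y)$ is not in (\ref{chc}), we get $(z,z') \in r_j(I)$.

For property~3, start from a finite standard model $(I_0,x,y)$. For
each $l \in L$ and each $(z,z') \in l(I_0)$, choose one $j$ with
$(z,z') \in r_j(I_0)$. Add a fresh path with label $w_l$ from $z$ to
$z'$, and a $\gamma_{l,j}$-edge parallel to its $j$th edge. Call the
result $I$. The relations of the old letters have not changed, and
every walk with a label $w_l$ or $w_{l,j}$ runs from the beginning to
the end of one of the added paths. It follows that in each of
(\ref{cha})--(\ref{chc}), the part between $p$ and $q$ has empty
value in $I$. Also $M(I)$ is empty. So $(x,y) \in e'_D(I)$.

It remains to check rigidity. Extend $\Delta$ to a multigraph
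$\Delta^+$ by adding, for each $l \in L$, a path from the first to
the last sort of $l$ through $m-1$ new sorts. Its $j$th step consists
of the two parallel arcs $\beta_{l,j}$ and $\gamma_{l,j}$. Then $I$
is typed by $\Delta^+$. Every spine $\bar t_i$ has the form $puq$
with $p \in P$, $q \in Q$, and $u$ a route of $\Delta^+$. Suppose that
an anagram $w$ of $puq$ labels a walk from $x$ to $y$. Then $w$ is a
route of $\Delta^+$ from $\st$ to $\fin$, and by
Lemma~\ref{lemsimple}(1) it suffices to show that $w$ is simple.

If $u \in L \cup R$, this is Lemma~\ref{lemsimple}(2). Otherwise $u$
is some $w_l$ or $w_{l,j}$. Then $w$ runs exactly once through the
path added for $l$, and uses no other new arcs. Replacing this part
of $w$ by $l$ gives a route of $\Delta$ from $\st$ to $\fin$ of
length $|plq| \leq 11$. That route is simple, and hence so is $w$.
\end{proof}

For the second stage, take new letters $b_1,\dots,b_n$,
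$d_1,\dots,d_n$ and $c$. Omitting factors $c^0$, define the plain
chains
$$ g_i = b_i b_{i+1} \cdots b_n \; c^{i-1} d_i \, c^{n-i} \; t_i \; c^i
\qquad\text{and}\qquad g = g_1 g_2 \cdots g_n. $$
With the notation of Example~\ref{exmeet}, put
\begin{align*}
f = {} & (g_1 \sqcap b_1) \cdots (g_{n-1} \sqcap b_{n-1})\, b_n
\cdot (d_1 \sqcap c) \cdots (d_n \sqcap c) \\
& {} \cdot \sigma\kappa\tau
\cdot c\, (g_2 \sqcap c) \cdots (g_n \sqcap c).
\end{align*}
Since $\deg f = 2$ and $\deg g = 1$, the expression $f-g$ is in
$\da_3(\emptyset)$. We apply the substitution of
Section~\ref{secone} to the enlarged vocabulary, with $N=|\bar g|$.
This gives an expression $\hat f - \hat g$ in $\da^1_3(\emptyset)$,
computable from $D$. Theorem~\ref{thmthree} now follows from
Theorem~\ref{thmgk} and the next proposition.

\begin{proposition}
If $\hat f - \hat g$ is satisfiable, then $D$ has a tiling. If $D$
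has a periodic tiling, then $\hat f - \hat g$ is finitely satisfiable.
\end{proposition}
\begin{proof}
A pair $(x_0,y_n)$ belongs to the value of $f$ if and only if it
extends to a sequence of elements
$$ x_0,\dots,x_n=z_0,\ z_1,\dots,z_n=x,\ y=y_0,\ y_1,\dots,y_n $$
such that $(x,y)$ is in $\sigma\kappa\tau$ and, for $1 \leq j \leq n$:
\begin{itemize}
\item
$(x_{j-1},x_j)$ is in $b_j$, and also in $g_j$ if $j<n$;
\item
$(z_{j-1},z_j)$ is in $c$ and in $d_j$;
\item
$(y_{j-1},y_j)$ is in $c$, and also in $g_j$ if $j>1$.
\end{itemize}
For $n=3$ the picture is as follows.
\begin{center}
\begin{tikzpicture}[x=1cm,every node/.style={inner sep=1.5pt,font=\small}]
\foreach \p/\lab in {0/x_0,1/x_1,2/x_2,3/x_3,4/z_1,5/z_2,6/x,8/y,9/y_1,10/y_2,11/y_3}
  \node (n\p) at (\p,0) {$\lab$};
\foreach \p/\q/\lab in {0/1/b_1,1/2/b_2,2/3/b_3,3/4/c,4/5/c,5/6/c,8/9/c,9/10/c,10/11/c}
  \draw[->] (n\p) -- node[below=2pt] {$\lab$} (n\q);
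\foreach \p/\q/\lab in {0/1/g_1,1/2/g_2,3/4/d_1,4/5/d_2,5/6/d_3,9/10/g_2,10/11/g_3}
  \draw[->] (n\p) to[bend left=60] node[above=1pt] {$\lab$} (n\q);
\draw[->] (n6) -- node[below=2pt] {$\sigma\kappa\tau$} (n8);
\end{tikzpicture}
\end{center}

Suppose that $\hat f-\hat g$ is satisfiable. By
Lemma~\ref{lemcode}(1), some structure contains such a sequence with
$(x_0,y_n)$ not in $g$. If $(x,y)$ were in $t_i$ for some $i$, then
$(x_{i-1},y_i)$ would be in $g_i$. The elements
$x_0,\dots,x_{i-1},y_i,\dots,y_n$ would then show that $(x_0,y_n)$ is
in $g$. Hence $(x,y)$ is in $e'_D$, and $D$ has a tiling by
Proposition~\ref{propplain}(2).

Now let $D$ have a periodic tiling, and take $(I,x,y)$ from
Proposition~\ref{propplain}(3). We extend $I$ to a finite structure
$J$. All members of the above sequence other than $x$ and $y$ are new
elements, and we add the listed edges with labels $b_j$, $d_j$ and
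$c$. We also add fresh paths with label $\bar g_j$, from $x_{j-1}$ to
$x_j$ for $j<n$ and from $y_{j-1}$ to $y_j$ for $j>1$. We call these
the left and the right \emph{detours} with index $j$.

\begin{description}
\item[Claim F:] $(x_0,y_n) \in \hat f(\hat J)$.

The equivalence of Example~\ref{exmeet} is preserved by substitution.
So it suffices to check that each subdivided detour with index $j$
witnesses $\hat g_j$ in $\hat J$. Consider a factor $u-u'$ of $g_j$.
It belongs to $t_j$, so both ends of its piece are inner elements of
the detour. A walk that leaves a detour cannot return to it. Hence
the piece itself, of length $\ell(u)$, is the only walk between these
ends. By Proposition~\ref{propplain}(1) and Lemma~\ref{lemcode}(2) we
have $\ell(u') \neq \ell(u)$, as required.

\item[Claim G:] $(J,x_0,y_n)$ is rigid for $\bar g$, and
$(x_0,y_n) \notin g(J)$.

A walk from $x_0$ to $y_n$ in $J$ is determined by four things: the
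set $A \subseteq \{1,\dots,n-1\}$ of indices of its left detours; the
set $B \subseteq \{2,\dots,n\}$ of indices of its right detours; the
set $C$ of those $j$ for which it takes the $d_j$-edge from $z_{j-1}$
to $z_j$; and a walk from $x$ to $y$ in $I$, with label $w$, say.

Suppose that its label is an anagram of $\bar g$. The letter $d_j$
occurs once in $\bar g_j$ and in no other $\bar g_i$. So $A$, $B$ and
$C$ partition $\{1,\dots,n\}$. The letter $b_j$ occurs once in each
of $\bar g_1,\dots,\bar g_j$ and in no other $\bar g_i$, so it occurs
$j$ times in $\bar g$. Between $x_{j-1}$ and $x_j$ the walk reads
$b_j$ exactly once, whether or not it takes a detour. Counting the
other occurrences too, we obtain
$$ 1 + |A \cap \{1,\dots,j-1\}| + |B \cap \{1,\dots,j\}| = j
\qquad (1 \leq j \leq n). $$
Subtracting consecutive equations shows that, for $2 \leq j \leq n$,
exactly one of $j-1 \in A$ and $j \in B$ holds. If $j \geq 2$ is in
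$A$, then $j \notin B$, and so $j-1 \in A$. Therefore
$A=\{1,\dots,i-1\}$ for some $i$ with $1 \leq i \leq n$. It follows
that $B=\{i+1,\dots,n\}$ and $C=\{i\}$. The label of the walk is thus
$$ \bar g_1 \cdots \bar g_{i-1} \cdot
b_i \cdots b_n \; c^{i-1} d_i \, c^{n-i} \; w \; c^i
\cdot \bar g_{i+1} \cdots \bar g_n. $$
So $w$ is an anagram of $\bar t_i$. By the rigidity of $(I,x,y)$ we
get $w=\bar t_i$, and the whole label is $\bar g$. This proves the
first half of the claim.

A walk from $x_0$ to $y_n$ witnessing $g$ would have the form just
described. Its part in $I$ would then witness $t_i$ in $J$, and hence
also in the substructure $I$. This is impossible, since
$(x,y) \in e'_D(I)$.
\end{description}

By Claim~G and Lemma~\ref{lemcode}(3), we have
$(x_0,y_n) \notin \hat g(\hat J)$. Together with Claim~F, this shows
that $\hat f-\hat g$ has a nonempty value in the finite structure
$\hat J$.
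\end{proof}

\section{The decidable fragments} \label{secdec}

We finally show that the bounds obtained above are tight. Here
expressions are written out in full, without exponents, and the
vocabulary is part of the input. The first proposition covers degree
one, where the NP bound was announced in \cite{tvz}. We include the
short proof.

\begin{proposition} \label{propnp}
For DA expressions in which no difference occurs inside the right
operand of a difference, satisfiability coincides with finite
satisfiability and is in NP.
\end{proposition}
\begin{proof}
Let $|e|$ count the occurrences of letters in $e$. We show by
induction that if $(x,y) \in e(I)$, then there is a set $I_0$ of at
most $|e|$ edges of $I$ such that $(x,y) \in e(J)$ whenever
$I_0 \subseteq J \subseteq I$. For a letter, take one edge. For a
union, take the set for a suitable operand. For an intersection or a
composition, unite the sets for the two operands. For $e_1-e_2$, take
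the set for $e_1$; this works because $e_2$ has no difference and is
therefore monotone. So it suffices to guess a structure with at most
$|e|$ edges and evaluate $e$ in it.
\end{proof}

\begin{proposition} \label{propp}
For $\da_2(\emptyset)$, satisfiability coincides with finite
satisfiability and is decidable in polynomial time.
\end{proposition}
\begin{proof}
An expression in $\da_2(\emptyset)$ is a composition of factors, each
of which is a letter or a difference $t-t'$ of plain chains. We first
treat one such difference. Let $K$ be a path with label $\bar t$. The
\emph{candidates} for $t-t'$ are $K$ itself and, if $t$ and $t'$ have
the same spine, one more structure for each factor $u-u'$ of $t'$
with $u' \neq u$. This structure is $K$ with a fresh path, labeled
$u'$, added between the ends of the piece that belongs to the factor.
We claim that if $t-t'$ is satisfiable, then in some candidate it
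holds between the two ends of $K$.

Let $(x,y) \in (t-t')(I)$. A walk from $x$ to $y$ witnessing $t$
gives a homomorphism $\varphi$ from $K$ to $I$. If $\varphi$ extends
to a candidate, then the path $K$ witnesses $t$ in that candidate,
because homomorphisms preserve labeled walks. If the spines of $t$
and $t'$ differ, or if $t'$ has a factor $u-u$, then the candidate
$K$ proves the claim.

Otherwise, we use that our walk does not witness $t'$ in $I$. For
some factor $u-u'$ of $t'$, the ends of its piece are joined in $I$
by a walk with label $u'$. So $\varphi$ extends to the candidate
$K'$ for this factor, and $t$ holds between the ends of $K'$. There
are just two walks between these ends. The one through the fresh path
is not labeled by the spine of $t'$, since $u' \neq u$. The other is
$K$, which does not witness $t'$ because of the fresh path. This
proves the claim.

There are linearly many candidates, each of linear size, so we can
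test each factor for satisfiability in polynomial time. If some
factor is unsatisfiable, then so is the composition. Otherwise,
choose a successful candidate for each difference and a single edge
for each letter, and join these blocks in series. A walk between two
elements of one block stays in that block. Moreover, every pair in
the value of a DA expression is joined by a walk. By induction, an
expression therefore holds between two elements of a block in the
whole structure if and only if it does so in the block. Hence the
composition holds between the ends of this finite structure.
\end{proof}

Theorems \ref{thmtwo} and~\ref{thmthree}, Corollary~\ref{corcap}, and
the last two propositions together give the classification.

\begin{theorem}
Let $O \subseteq \{\cup,\cap\}$ and $d \geq 0$. If $d \geq 3$, or if
$d=2$ and $O \neq \emptyset$, then finite and unrestricted
satisfiability are undecidable for $\da^1_d(O)$. In all other cases,
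the two problems coincide and are decidable for $\da_d(O)$.
\end{theorem}

\begin{remark} \label{remtwo}
By Proposition~\ref{propnp}, the two occurrences of difference in
Theorem~\ref{thmtwo} cannot be reduced to one. With two occurrences,
union is also needed. Consider an expression without union that has
exactly two differences and is not covered by that proposition. Then
one difference lies in the right operand of the other. Evaluate the
expression in the structure with one element and a loop for every
letter. The inner difference is empty, and in the absence of union,
so is the right operand of the outer one. Hence the whole expression
is nonempty, and it is finitely satisfiable.
\qed
\end{remark}

\section{Conclusion} \label{seconcl}

Composition and difference of a single relation suffice to make both
finite and unrestricted satisfiability undecidable. The least
difference degree at which this happens is three, and it drops to two
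when either union or intersection is added.

If one counts occurrences of difference instead of their nesting
depth, we have found the exact threshold only in the presence of
union, where it is two. The expressions in Corollary~\ref{corcap} and
Theorem~\ref{thmthree} have a number of differences that grows with
the domino system. By Remark~\ref{remtwo}, at least three are needed
without union. We leave open whether a fixed number suffices in these
two cases, and if so, which.

\end{document}
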